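# The Limit of Multi-Feature Discriminators: Optimally Tuned Orthonormal Single-Layer GANs Learn a Gaussian Spiked Subspace from Θ(n log log n) Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bond and Doğan found that a single-layer GAN learns a subspace faster when its discriminator has several features. We determine how far this acceleration can go. Consider Gaussian spiked data in dimension $n$, with a fixed number of features and smallest signal-to-noise ratio $\rho$. Train a GAN with a quadratic discriminator online, from an uninformed start. We prove that a generator with at most $n^{1-c}$ columns needs $(1-o(1))\rho^{-2}n\log\log n$ samples to correlate with the weakest feature. This holds for every discriminator width and every preset schedule of learning rates, latent distributions and generator noise.

The bound is attained, including its constant. The construction uses a discriminator of width $n/(\log n)^{1+o(1)}$, three stages of learning rates, and a noiseless orthonormalized generator with latent variance $n^{3/4}$. Its Grassmann distance to the true subspace tends to zero. In comparison, GANs of fixed widths and Oja's method of fixed rank need $(1-o(1))\rho^{-2}n\log n$ samples.

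## 1 Introduction

Online subspace learning pays for its uninformed start. Batch PCA correlates with a spike in dimension $n$ after $O(n)$ samples [5], whereas Oja's method needs order $n\log n$ [4]. Bond and Doğan [1] proposed single-layer GANs as another kind of online subspace learner. They widened the discriminator of Wang, Hu and Lu [2] from one feature to as many as the generator has, observed faster training, and argued in favor of powerful discriminators.

We ask how much can be gained this way if the discriminator may have any width $q$ and all hyperparameters are tuned. A bound on the size of the model cannot answer this question, since a discriminator of width $n/2$ has about as many parameters as a covariance matrix. The obstacle at large width is that the *generator* must learn the subspace, and it sees the data only through the discriminator.

For $q\le n/2$ we find two costs. The pair of players needs about $\rho^{-2}n\log(n/q)$ samples to find a feature. The generator needs about $\rho^{-2}q\log q$ samples to extract it from a discriminator of width $q$. These costs balance near $q=n/\log n$.

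For Gaussian spiked data of fixed rank and a quadratic discriminator, we prove the following.

1. If the generator has at most $n^{1-c}$ columns, no width and no preset schedule gives nonzero limiting overlap with the weakest feature before $(1-o(1))\rho^{-2}n\log\log n$ samples.
2. This number of samples suffices to recover the whole subspace. The construction uses a noiseless orthonormalized generator with latent variance $n^{3/4}$, so it recovers the subspace but not the data distribution.
3. Within the class in item 1, attaining the optimum requires $\min(q,n-q)=n/(\log n)^{1+o(1)}$. Both fixed width and width $n/2$ require order $n\log n$ samples.

## 2 Related Work

### 2.1 Solvable GAN models

The ODE limit for a single-feature discriminator is due to [2], and its multi-feature version to [1]. The follow-up [3] allows structured and mismatched latent moments and gives local stability criteria. These limit theorems fix the widths and cover $O(n)$ steps. An uninformed generator learns nothing in that regime, so they do not determine its sample complexity. We work directly with the stochastic iteration and let the width grow.

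### 2.2 Online subspace learning

Ben Arous, Gheissari and Jagannath [6] identified the logarithmic search phase of online SGD. The closest sharp result is by Dey [4]: for one spike, Oja's method with the best constant step has threshold $\rho^{-2}n\log n$. Our lower bound extends the impossibility half of that result to every fixed rank and every preset schedule. Our construction shows that a GAN can go below it by an unbounded factor.

Several ingredients have precedents. Extra columns are used in the noisy power method [7], and momentum in stochastic power iteration [8]. Removing momentum by a change of variable is standard in heavy-ball analysis [9]. Bounding an adaptively chosen statistic by a relative entropy follows Russo and Zou [10]. Recursions between information and overlap appear in the PCA query lower bounds of Simchowitz, El Alaoui and Recht [11].

## 3 Background and problem formulation

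### 3.1 Data model

The real samples are
$$y_k=Uc_k+\sqrt\eta\,a_k,\qquad c_k\sim N(0,\Lambda),\quad a_k\sim N(0,I_n).$$
Here $U=[u_1,\dots,u_d]$ has orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. We fix $d$, $\Lambda$ and $\eta>0$, let $n\to\infty$, and write $\rho_j=\lambda_j/\eta$.

### 3.2 Generator and discriminator

The generator $V_k\in\mathbb R^{n\times p}$ produces $\tilde y_k=V_k\tilde c_k+\sqrt{\tilde\eta_k}\,\tilde a_k$, where $\tilde a_k\sim N(0,I_n)$. The discriminator $W_k\in\mathbb R^{n\times q}$, with $1\le q<n$, has orthonormal columns. Put $\Pi_k=W_kW_k^\top$. The loss is the quadratic one used in [1, 3]:
$$\mathcal L=\tfrac12\|W^\top y\|^2-\tfrac12\|W^\top\tilde y\|^2.$$

### 3.3 Training procedure

Simultaneous gradient ascent and descent, followed by normalization, give
$$\operatorname{ran}\Pi_{k+1}=\Big(I+\frac{\tau_k}{n}\big(y_ky_k^\top-\tilde y_k\tilde y_k^\top\big)\Big)\operatorname{ran}\Pi_k,\tag{1}$$
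$$\hat V_k=V_k+\frac{\tilde\tau_k}{n}\Pi_k\tilde y_k\tilde c_k^\top,\qquad V_{k+1}=\hat V_k\,\mathcal N(\hat V_k^\top\hat V_k).\tag{2}$$

The choice $\mathcal N(S)=S^{-1/2}$ orthonormalizes the generator, which is how [1] describes its infinite-penalty limit. The ODE in [1] and the algorithm in [3] fix only the column norms, corresponding to $\mathcal N(S)=\operatorname{diag}(S)^{-1/2}$. Our lower bound allows any measurable $\mathcal N$. Our construction uses the first choice. The two choices coincide when $p=1$.

## 4 Development of the sample bounds

**Definition 4.1.** The *overlap* $e_{j,k}$ is the expected squared norm of the projection of $u_j$ onto the column span of $V_k$. When $p=d$, the *Grassmann distance* is the Euclidean norm of the vector of principal angles between the spans of $U$ and $V_k$.

We make three assumptions.

- **(A.1)** $U$ is uniformly distributed and independent of $(V_0,W_0)$.
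- **(A.2)** The vectors $c_k,a_k,\tilde c_k,\tilde a_k$, for $k\ge0$, are mutually independent and independent of $(U,V_0,W_0)$.
- **(A.3)** The widths, the numbers $\tau_k,\tilde\tau_k,\tilde\eta_k$ and the laws of the $\tilde c_k$ are set before training. Almost surely, (1) preserves dimension and (2) is defined.

Assumption (A.1) expresses the uninformed start. The choices in (A.3) may depend on $k,n,\Lambda,\eta$ and may be arbitrarily large or small.

### 4.1 Lower bound

**Theorem 4.2.** Assume (A.1)–(A.3), and put $\bar q=\min(q,n-q)$ and $\ell=p+d$. For every $j$ and $\varepsilon>0$ there is $C=C(\varepsilon,\rho_j)$ such that, for all $k$,
$$e_{j,k}\le C\,\frac{\bar q+\ell}{n-\bar q-\ell}\,\exp\Big(\frac{(1+\varepsilon)\rho_j^2\,k}{n-\bar q-\ell}\Big)\qquad\text{if } n-\bar q>\ell,\tag{3}$$
$$e_{j,k}\le C\,\frac{\ell}{\bar q-\ell}\,\exp\Big(\frac{(1+\varepsilon)\rho_j^2\,k}{\bar q-\ell}\Big)\qquad\text{if }\bar q>\ell.\tag{4}$$
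If $q\le n/2$, then (3) also holds for the projection onto the span of $[V_k,W_k]$.

The proof is in Appendix A.

**Corollary 4.3.** Assume (A.1)–(A.3) and $p\le n^{1-c}$ for a fixed $c>0$. Suppose that $e_{j,k}$ stays bounded away from zero along a sequence $k=k(n)$. Then:

1. $k\ge(1-o(1))\rho_j^{-2}\,n\log\log n$.
2. If $k=(1+o(1))\rho_j^{-2}\,n\log\log n$, then $\bar q=n/(\log n)^{1+o(1)}$.
3. If $\bar q\le n^{1-c}$ or $\bar q\ge cn$, then $k=\Omega(n\log n)$. If $p$ and $q$ are fixed, then $k\ge(1-o(1))\rho_j^{-2}\,n\log n$.

*Proof.* Suppose $k\le b\rho_j^{-2}n\log\log n$ along a subsequence, with $b>0$ fixed. If $\bar q\ge n/(\log n)^a$ for a fixed $a<1$, then the exponent in (4) is $o(\log n)$, so $e_{j,k}\to0$. If $\bar q\le n/(\log n)^a$ for a fixed $a>b$, then (3) gives
$$e_{j,k}\le(\log n)^{-a+(1+\varepsilon)b+o(1)},$$
which tends to zero for small $\varepsilon$. When $b<1$, any $a\in(b,1)$ covers all widths, proving item 1. Letting $b\downarrow1$ proves item 2.

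For item 3, use (3) if $\bar q\le n^{1-c}$ and (4) if $\bar q\ge cn$. The prefactor is $O(n^{-c})$ and the exponent is $O(k/n)$. For fixed widths, the prefactor in (3) is $O(1/n)$ and $\varepsilon$ is arbitrary. ∎

### 4.2 Matching construction

Set
$$\omega=(\log\log n)^{1/3},\qquad K=\omega^2\log n,\qquad q=\lfloor n/K\rfloor,\qquad p=d.$$
Take $\mathcal N(S)=S^{-1/2}$, $\tilde\eta_k=0$ and $\tilde c_k=n^{3/8}g_k$, with $g_k$ uniform on $\{\pm1\}^d$. Start from any $[V_0,W_0]$ with orthonormal columns, and use this schedule.

| Stage | Number of steps | $\tau$ | $\tilde\tau$ |
|---|---|---|---|
| 1 | $\lceil\rho_d^{-2}\,n\log(n/q)\rceil$ | $\lambda_d/\eta^2$ | $0$ |
| 2 | $\lceil\omega^2n\rceil$ | $1/\omega$ | $0$ |
| 3 | $n$ | $1/\omega$ | $\tau K/(K+1)$ |

**Theorem 4.4.** Under (A.1) and (A.2), this procedure uses $(1+o(1))\rho_d^{-2}\,n\log\log n$ samples, and the Grassmann distance of its final generator tends to zero in probability.

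The proof is in Appendix B. By Corollary 4.3, the sample count is optimal to leading order.

## 5 Wide GANs as a subspace learning algorithm

With $\tilde y_k=0$, update (1) is Oja's method. The last assertion of Theorem 4.2 therefore shows that Oja's method of fixed rank needs $(1-o(1))\rho_d^{-2}n\log n$ samples under every preset schedule. The best GAN saves a factor of order $\log n/\log\log n$, at the price of storing $nq$ discriminator weights. It remains a factor of order $\log\log n$ behind the weak-recovery threshold of batch PCA.

Informally, the construction works as follows. The first two stages bring the true subspace almost inside the span of the discriminator. In Stage 3 the generator moves toward that span, and the discriminator retreats at almost the same speed. The small matrix $x=\Pi V$ then acts as a momentum variable. For a small $\mu>0$,
$$x_{k+1}\approx(1-\mu)x_k+\frac\tau n\Pi_ky_ky_k^\top V_k,\qquad V_{k+1}\approx V_k+K\mu\,x_k.$$
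This is a heavy-ball Oja iteration with effective learning rate $K\tau=\omega\log n$. Ordinary Oja iteration fails at such a rate because of its noise. Here the projection $\Pi_k$ keeps the signal and multiplies the noise variance by about $q/n$. The generator can therefore complete its search phase within $n$ samples.

## 6 Conclusion

In the Gaussian spiked model, widening and tuning the quadratic discriminator can replace the factor $\log n$ in the sample complexity by $\log\log n$. For generators with at most $n^{1-c}$ columns, it can do no more. The result is asymptotic, and we make no claim about speed at moderate $n$.

We have not shown that the optimum is attainable with bounded latent variance, or with column normalization alone when $d>1$. The lower bound applies in both cases.

## Appendix A. Proof of Theorem 4.2

We follow a subspace that contains the generator and is invariant under $\Pi_k$. Under a suitable reference law it learns nothing. The relative entropy of the true law is then controlled by the overlap already acquired.

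Fix $j$ and write $u=u_j$, $\lambda=\lambda_j$, $\rho=\rho_j$ and $\kappa=1+\rho$. Condition on $V_0$, $W_0$ and the matrix $U_-$ of the other true features. Then $u$ is uniform on the unit sphere of a space of dimension $n-d+1$. Write
$$y_k=U_-c_{k,-}+y_k^\circ,\qquad y_k^\circ=cu+\sqrt\eta\,a_k,\qquad c\sim N(0,\lambda).$$

**Frames.** Let $H_k^1=\operatorname{ran}\Pi_k$ and $H_k^0=\ker\Pi_k$, of dimensions $n_1=q$ and $n_0=n-q$. Choose a nonempty set $\mathcal I\subseteq\{0,1\}$ such that $n_i>\ell$ for $i\in\mathcal I$. Put $m_i=\ell-1$ for $i\in\mathcal I$ and $m_i=n_i$ otherwise. Define
$$m=m_0+m_1,\qquad N=\min_{i\in\mathcal I}(n_i-\ell),\qquad\sigma^2=\kappa/N.$$

A *frame* is a matrix $F_k$ with $m$ orthonormal columns, $m_i$ of them in $H_k^i$, whose span contains the columns of $[V_k,U_-]$. Frames exist because there are only $\ell-1$ such columns. Fix $F_0$ independently of $u$, and write $\psi_k=F_k^\top u$.

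For $i\in\mathcal I$, let $R^i$ be the part of $H_k^i$ orthogonal to $F_k$. Its dimension $N_i$ is at least $N+1$. Decompose
$$y_k^\circ=F_k\xi+\sum_{i\in\mathcal I}r_iz_i,\qquad r_i>0,\quad z_i\in R^i,\quad\|z_i\|=1.$$
Let $\tilde z_i$ be the direction of the projection of $\tilde a_k$ onto $R^i\cap z_i^\perp$. We draw $\tilde a_k$ even if $\tilde\eta_k=0$. Collect the $z_i$ and $\tilde z_i$ as the columns of $Z_k$, and put
$$F_k^+=[F_k,Z_k],\qquad\zeta_k=Z_k^\top u,\qquad T_k=\big(\xi,(r_i),c_{k,-},\tilde c_k,(F_k^+)^\top\tilde a_k\big).$$

**Lemma A.1.** The frames can be chosen so that
$$\psi_{k+1}=O_k^\top\begin{pmatrix}\psi_k\\\zeta_k\end{pmatrix},\qquad O_k^\top O_k=I_m,$$
where $O_k$ is a function of $T_0,\dots,T_k$ alone.

*Proof.* The span $\mathcal E$ of $F_k^+$ is invariant under $\Pi_k$. It contains $y_k$, $\tilde y_k$ and the columns of $[V_k,U_-]$. The matrix in (1) maps $\mathcal E$ into itself and is the identity on $\mathcal E^\perp$. Hence $\mathcal E$ is invariant under $\Pi_{k+1}$, and
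$$\dim(\mathcal E\cap H_{k+1}^i)=\dim(\mathcal E\cap H_k^i).$$
By (2), $\mathcal E$ also contains the columns of $V_{k+1}$.

Inside each $\mathcal E\cap H_{k+1}^i$, choose $m_i$ orthonormal vectors whose span contains the projections of the columns of $[V_{k+1},U_-]$. Make this choice by a fixed Gram–Schmidt rule in the coordinates of $F_k^+$. This gives a frame $F_{k+1}=F_k^+O_k$.

In those coordinates $\Pi_k$ is a fixed diagonal matrix. The coordinates of $y_k$ and $\tilde y_k$ are determined by $T_k$ and $F_k^\top[V_k,U_-]$. The same data therefore determine $O_k$ and $F_{k+1}^\top[V_{k+1},U_-]$. Induction finishes the proof. ∎

**The reference law.** Let $\mathbb P$ be the true law. Define $\mathbb Q$ by changing only the conditional law of each $y_k^\circ$ given $u$ and the past. Under $\mathbb Q$, the following are conditionally independent:

- the vector $\xi\sim N(0,\eta I_m)$;
- each radius $r_i\sim\sqrt\eta\,\chi_{N_i}$;
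- the tuple $(z_i)$, with the same conditional law as under $\mathbb P$.

The two laws are equivalent on finite horizons, so the iteration is defined under both.

**Lemma A.2.** For $0<a<1$, we have $\mathbb E_{\mathbb Q}\exp\big(a\|\psi_k\|^2/(2\sigma^2)\big)\le(1-a)^{-m/2}$.

*Proof.* Call a vector $\zeta$ $\sigma$-sub-Gaussian if $\mathbb Ee^{\theta^\top\zeta}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. A coordinate of a uniform unit vector in $\mathbb R^D$ has even moments at most those of $N(0,1/D)$. In particular, $\psi_0$ is $\sigma$-sub-Gaussian.

Condition on $u$ and the past, and let $u^i$ be the projection of $u$ onto $R^i$. With $G\sim N(0,I_{N_i})$ and $\kappa_i=1+\rho\|u^i\|^2$,
$$u^\top z_i\overset{\rm law}=\|u^i\|\,\frac{\sqrt{\kappa_i}\,G_1}{(\kappa_iG_1^2+G_2^2+\dots+G_{N_i}^2)^{1/2}}.\tag{5}$$
This variable is symmetric, and its absolute value is at most $\|u^i\|\sqrt\kappa\,|G_1|/\|G\|$. It is therefore $\sigma\|u^i\|$-sub-Gaussian.

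By Hölder's inequality, sub-Gaussian parameters add even for dependent summands. Since $\sum_i\|u^i\|^2\le1$, the vector $(u^\top z_i)_i$ is $\sigma$-sub-Gaussian. Given the $z_i$, each $\tilde z_i$ is a uniform unit vector in a space of dimension at least $N$, and the same argument applies. Thus $\zeta_k$ is conditionally $\sigma$-sub-Gaussian.

Under $\mathbb Q$, each $T_t$ has a fixed law and is independent of $u$, the past and $Z_t$ jointly. Conditioning on the whole sequence $(T_t)$ therefore preserves these conditional bounds. It also makes every $O_t$ deterministic. Lemma A.1 then gives
$$\theta^\top\psi_k=\theta_{-1}^\top\psi_0+\sum_{t<k}\theta_t^\top\zeta_t,\qquad\sum_{t=-1}^{k-1}\|\theta_t\|^2=\|\theta\|^2,$$
with deterministic coefficients. Hence $\psi_k$ is $\sigma$-sub-Gaussian. Averaging this bound over $\theta\sim N(0,a\sigma^{-2}I_m)$ proves the lemma. ∎

**Lemma A.3.** Given $u$ and the past, the relative entropy of step $k$ under $\mathbb P$ with respect to $\mathbb Q$ is at most
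$$\frac{\rho^2}{2\kappa}\|\psi_k\|^2+\frac{3\rho\sigma^2}{2}.$$

*Proof.* Use the chain rule in the order $(z_i)$, $(r_i)$, $\xi$. The directions contribute zero.

For the radii, convexity allows us to condition also on $c$. They are then independent, and the law of $r_i$ is its reference law tilted by $e^{\vartheta_ir}$, where $\vartheta_i=c\,u^\top z_i/\eta$. Every such tilt has a density $e^{-v}$ on $(0,\infty)$ with $v''\ge1/\eta$. By the Brascamp–Lieb inequality [12], such a density has variance at most $\eta$. The relative entropy of the tilt is thus
$$\int_0^{\vartheta_i}s\operatorname{Var}_s(r)\,ds\le\eta\vartheta_i^2/2.$$
By (5), $\mathbb E(u^\top z_i)^4\le3\sigma^4\|u^i\|^4$. Cauchy–Schwarz gives $\mathbb E\,c^2(u^\top z_i)^2\le3\lambda\sigma^2\|u^i\|^2$. So the radii contribute at most $3\rho\sigma^2/2$.

Put $\Psi=\|\psi_k\|^2$. Given $\sum_ir_iz_i$, the vector $\xi$ is Gaussian with covariance
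$$\eta I+\frac{\lambda}{\kappa-\rho\Psi}\psi_k\psi_k^\top.$$
Also $\mathbb E\|\xi\|^2=m\eta+\lambda\Psi$. Its average contribution is therefore
$$\tfrac12\big[\rho\Psi+\log(1-\rho\Psi/\kappa)\big]\le\frac{\rho^2\Psi}{2\kappa}.\qquad∎$$

*Proof of Theorem 4.2.* Put $f_k=\mathbb E_{\mathbb P}\|\psi_k\|^2$ and $a=1/(1+\varepsilon)$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Y$. Apply it to the first $k$ steps with $Y=a\|\psi_k\|^2/(2\sigma^2)$. Lemmas A.2 and A.3 give
$$f_k\le\frac{m\sigma^2}{a}\log\frac1{1-a}+\frac{\rho^2}{aN}\sum_{t<k}\Big(f_t+\frac{3\kappa\sigma^2}{\rho}\Big).$$
By the discrete Gronwall inequality,
$$f_k\le C\,\frac mN\,e^{(1+\varepsilon)\rho^2k/N}.$$
The span of $F_k$ contains that of $V_k$, so this also bounds $e_{j,k}$.

For (4), take $\mathcal I=\{0,1\}$. For (3), let $\mathcal I$ contain only the index of a larger eigenspace. When $q\le n/2$ we take $\mathcal I=\{0\}$, and the span of the frame then contains $\operatorname{ran}\Pi_k$ as well. ∎

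## Appendix B. Proof of Theorem 4.4

The sample count follows from $\log(n/q)=\log\log n+2\log\omega+o(1)$ and $\omega^2=o(\log\log n)$. It remains to prove recovery.

Let $k_2$ and $k_3$ be the ends of Stages 2 and 3. Set
$$\gamma=q/n,\qquad h=K/\omega,\qquad\beta=\tau n^{-1/4},\qquad\tilde\beta=\tilde\tau n^{-1/4},\qquad\mu=\beta-\tilde\beta.$$
In all stages $\mu=n^{-1/4+o(1)}$. In Stage 3, $\tilde\beta=K\mu$ and $K\tau=h$. We track
$$x=\Pi V,\qquad P=U^\top V,\qquad A=U^\top\Pi U,\qquad B=U^\top\Pi V.$$

A prime denotes the next iterate, and $\mathbb E_k$ is expectation given $U$ and the past. For a random quantity $Y$, we write $Y=O(b)$ if $(\mathbb E_k\|Y\|^r)^{1/r}\le C_rb$ for every $r$. Such bounds multiply, by Hölder's inequality. Throughout, $n$ is large.

Call a state *good* if
$$\|x\|_F^2\le C_0n^{-3/4}/\omega\qquad\text{and}\qquad\|B\|_F\le n^{-2/3},$$
where $C_0$ is chosen in Lemma B.2. The initial state is good, since $x=0$ and $B=0$.

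### B.1 One step

We use an exact rank-one formula. Suppose $w\in\operatorname{ran}\Pi$ and $1+w^\top v\ne0$, and put $f=(I-\Pi)v/(1+w^\top v)$. The projector onto $(I+vw^\top)\operatorname{ran}\Pi$ is
$$\Pi+\frac{fw^\top+wf^\top+\|w\|^2ff^\top-\|f\|^2ww^\top}{1+\|w\|^2\|f\|^2}.\tag{6}$$
Indeed, the vectors of $\operatorname{ran}\Pi$ orthogonal to $w$ are fixed. Modulo those vectors, $w$ is sent to a nonzero multiple of $w+\|w\|^2f$.

Write $y_+=\Pi y$, $y_-=y-y_+$ and $s_\pm=\|y_\pm\|^2/n$. Let $\Pi+\Delta$ be the projector obtained from (1) using only the real sample. By (6),
$$\Delta=\frac1n\Big[\alpha_1(y_+y_-^\top+y_-y_+^\top)+\alpha_2y_-y_-^\top-\alpha_3y_+y_+^\top\Big],\tag{7}$$
where
$$(\alpha_1,\alpha_2,\alpha_3)=\frac{(\hat\tau,\ \hat\tau^2s_+,\ \hat\tau^2s_-)}{1+\hat\tau^2s_+s_-},\qquad\hat\tau=\frac{\tau}{1+\tau s_+}.$$

We have $(s_+,s_-)=(\eta\gamma,\eta(1-\gamma))+O(n^{-1/2})$. The functions $\alpha_i/\tau$ have polynomially bounded gradients in $s_\pm\ge0$. Hence $\alpha_i=\bar\alpha_i+O(\tau n^{-1/2})$, with deterministic values
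$$\bar\alpha_1=\tau(1+O(\gamma)),\quad\bar\alpha_2=\tau^2\eta\gamma(1+O(\gamma)),\quad\bar\alpha_3=\tau^2\eta(1+O(\gamma)).\tag{8}$$
For bounded vectors $v,\bar v$ that do not depend on the current $y$, (7) also gives
$$\Delta v=O(\tau n^{-1/2}),\qquad\bar v^\top\Delta v=O(\tau/n).\tag{9}$$

**Lemma B.1.** From a good state,
$$\begin{aligned}
x'&=x-\mu xgg^\top+\Delta V+O(n^{-1}),\\
B'&=B-\mu Bgg^\top+U^\top\Delta V+PM_1+O(n^{-13/8}),\\
P'&=P+\tilde\beta Bgg^\top+PM_0+O(n^{-13/8}),\\
A'&=A+U^\top\Delta U-\beta(Pgg^\top B^\top+Bgg^\top P^\top)+O(n^{-5/4}),
\end{aligned}$$
where $\|M_0\|+\|M_1\|\le C\beta\|x\|^2$. The constants do not depend on $C_0$.

*Proof.* We use only $\|x\|\le n^{-3/8}$ and $\|B\|\le n^{-2/3}$. Put $z=Vg$, $z_+=xg$ and $z_-=z-z_+$. Since $V^\top x=x^\top x$,
$$V'=(V+\tilde\beta z_+g^\top)(I+M_0),\qquad\|M_0\|\le C\beta\|x\|^2.$$
This proves the formula for $P'$. The matrix $V'$ does not depend on $y$, and $V'-V=O(n^{-5/8})$.

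Let $t=\tau/n$ and $w=(\Pi+\Delta)(I+tyy^\top)^{-1}z_+$. Then $\|w\|\le\|z_+\|$ and $w^\top(I+tyy^\top)W=z^\top W$. Consequently
$$\operatorname{ran}\Pi'=(I-\beta zw^\top)\operatorname{ran}(\Pi+\Delta).$$
So $\Pi'-\Pi-\Delta$ is the fraction in (6), with
$$f=-\beta\,\frac{z_--\Delta z}{1-\beta w^\top z},\qquad w-z_+=\Delta z_+-\frac{t\,y^\top z_+}{1+t\|y\|^2}(\Pi+\Delta)y.$$

The vector $(\Pi+\Delta)y$ is a combination of $y_\pm$ with $O(1)$ coefficients. Together with (9), this gives
$$\begin{aligned}
w&=z_++O(n^{-7/8}),&f&=O(\beta),\\
U^\top w&=Bg+O(n^{-11/8}),&U^\top f&=-\beta\big(Pg+O(n^{-2/3})\big),\\
w^\top V'&=z_+^\top V'+O(n^{-11/8}),&f^\top V'&=-\beta\big(g^\top+O(n^{-3/4})\big).
\end{aligned}$$
Moreover, $\|z_+^\top V'\|\le C\|x\|^2$ and $\|w\|^2=\|z_+\|^2+O(n^{-5/4})$. The denominator in (6) is $1+O(n^{-5/4})$. Finally,
$$\Pi V'=(x+\tilde\beta xgg^\top)(I+M_0),\quad\Delta(V'-V)=O(n^{-9/8}),\quad U^\top\Delta(V'-V)=O(n^{-13/8}).$$
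Substitute these estimates in $\Pi'V'$, $U^\top\Pi'V'$ and $U^\top\Pi'U$. This yields the other three formulas, with
$$M_1=-\beta gz_+^\top V'+\beta^2\|z_+\|^2gg^\top.\qquad∎$$

**Lemma B.2.** For a large enough constant $C_0$, with probability tending to one all states up to time $k_3$ are good.

*Proof.* For a fixed matrix $Y$ with $d$ columns,
$$\mathbb E\|Y-\mu Ygg^\top\|_F^2=(1-2\mu+d\mu^2)\|Y\|_F^2\le(1-\mu)\|Y\|_F^2.$$
In a good state, (7) gives $\Delta V=O(\tau\sqrt{\gamma/n})$, because $y_+=O(\sqrt q)$, $y_+^\top V=O(\|x\|)$ and $\alpha_2=O(\tau^2\gamma)$. By (9), $\langle x-\mu xgg^\top,\Delta V\rangle=O(n^{-11/8})$. Lemma B.1 now gives
$$\mathbb E_k\|x'\|_F^2\le(1-\mu)\|x\|_F^2+C_1\tau^2\gamma/n,\qquad\mathbb E_k\|B'\|_F^2\le(1-\mu)\|B\|_F^2+Cn^{-5/3}.$$
In every stage, $\tau^2\gamma/n\le2\mu n^{-3/4}/\omega$. Choose $C_0=8C_1$.

Let $b_k$ be either squared norm, and let $H$ be its upper limit in a good state. From a good state, the increment of $b_k$ is $O(\mu H)$. Its conditional mean is at most $-\mu H/4$ whenever $b_k\ge H/2$.

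Stop at the first state that is not good. By Markov's inequality, with probability tending to one no increment up to that time exceeds $H/4$. If $b$ then exceeds $H$, consider the $L\ge1$ steps following its last entry into $[H/2,H]$. Their martingale increments must sum to at least
$$H/4+L\mu H/4\ge\tfrac12H\sqrt{\mu L}.$$
For a fixed interval, Burkholder's inequality bounds the $r$-th moment norm of this stopped sum by $C_r\mu H\sqrt L$. The probability is thus at most $(2C_r\sqrt\mu)^r$. Take $r$ large and sum over the at most $n^4$ intervals. ∎

From now on, all processes are stopped at the first state that is not good. Since $\mathbb E\|P_0\|_F^2=d^2/n$, we may also assume $\|P_0\|\le\omega n^{-1/2}$.

### B.2 The discriminator finds the subspace

**Lemma B.3.** In probability, $\max_{k_2\le k\le k_3}\|A_k+P_kP_k^\top-I\|\to0$.

*Proof.* In the first two stages $P=P_0$. By Lemma B.1 and (7), $A'-A=O(1/n)$ and $\mathbb E_k(A'-A)=\mathcal F(A)/n+O(n^{-5/4})$, where
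$$\mathcal F(A)=\bar\alpha_1(A\Lambda+\Lambda A-2A\Lambda A)+\bar\alpha_2\big(\eta(I-A)+(I-A)\Lambda(I-A)\big)-\bar\alpha_3(\eta A+A\Lambda A).$$

The map $\mathcal F$ is uniformly Lipschitz on $0\preceq A\preceq I$. Also $\mathbb E\|A_0-\gamma I\|\le Cn^{-1/2}$ and $k_2/n=O(\log\log n)$. By Doob's and Gronwall's inequalities, with probability tending to one $A_k$ stays within $n^{-1/4}(\log n)^C$ of the solution of $\dot A=\mathcal F(A)$, $A(0)=\gamma I$, at time $k/n$.

That solution is diagonal, with entries in $(0,1)$. By (8), the reciprocal $v$ of any diagonal entry satisfies
$$\dot v\le-(\rho_d^2-C\gamma)v+C\quad\text{in Stage 1},\qquad\dot v\le-\tau\lambda_d(v-1)+C\tau^2\quad\text{in Stage 2}.$$
Since $v(0)=1/\gamma$, Stage 1 ends with $v\le C$. Stage 2 ends with $v-1\le Ce^{-\lambda_d\omega}+C/\omega$. Thus $A_{k_2}\to I$ in probability, while $P_{k_2}\to0$.

In Stage 3, consider $A+(\beta/\tilde\beta)PP^\top$. The terms linear in $B$ cancel in Lemma B.1, so its increments are $O(\tau/n)$. Its expected total variation over $n$ steps is therefore $O(1/\omega)$. Since $\beta/\tilde\beta=1+1/K$, the lemma follows. ∎

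### B.3 The generator extracts the subspace

Choose $\delta_n\to0$ so that the maximum in Lemma B.3 is at most $\delta_n$ with probability tending to one. Stop also when this bound fails. The probability of any stop by time $k_3$ tends to zero.

In Stage 3 define $X=P+KB$. Then $\|X-P\|=o(n^{-1/2})$, and hence $\|X\|\le1+o(1)$. Since $\tilde\beta=K\mu$, the terms $Bgg^\top$ in Lemma B.1 cancel:
$$X'-X=K\,U^\top\Delta V+P(M_0+KM_1)+O(Kn^{-13/8}).\tag{10}$$
Here $\|M_0+KM_1\|\le Ch/(\omega n)$. By (7),
$$\begin{aligned}
n\,\mathbb E_kU^\top\Delta V={}&\bar\alpha_1\big(A\Lambda(P-B)+(I-A)\Lambda B\big)+\bar\alpha_2\big(\eta I+(I-A)\Lambda\big)(P-B)\\
&-\bar\alpha_3(\eta I+A\Lambda)B+O(\tau n^{-1/2}).
\end{aligned}$$
Before the stop, we therefore have $X'-X=O(h/n)$ and
$$\mathbb E_k(X'-X)=\frac hn\Big[(I-XX^\top)\Lambda X+E_1X+XE_2+E_3\Big],\tag{11}$$
where, uniformly, $\|E_1\|+\|E_2\|=o(1)$ and $\|E_3\|\le Cn^{-1/2}$.

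Put $\varphi=\|X^{-1}\|_F^2$, with $\varphi=\infty$ if $X$ is singular.

**Lemma B.4.** For every $\delta>0$ there is a constant $s$ such that, at time $k_*=k_2+\lfloor sn/h\rfloor$, we have $\varphi\le\delta^2n/h$ with probability at least $1-\delta-o(1)$.

*Proof.* We use the following case of the diffusion approximation theorem [13, Chapter 7, Theorem 4.1]. Consider adapted sequences with time step $\theta\to0$ and initial values tending to zero. Suppose that, uniformly on bounded sets, their increments have:

- conditional mean $\theta(b(Y)+o(1))$, with $b$ linear;
- conditional covariance $\theta(\Sigma+o(1))$, with $\Sigma$ constant;
- conditional fourth moment at most $C\theta^2$.

Then they converge weakly to the diffusion with drift $b$ and covariance $\Sigma$, started at zero.

Take $Y=\sqrt{n/h}\,X$ and $\theta=h/n$. The initial value is $O(\omega/\sqrt h)$, which tends to zero. While $Y$ is bounded, (11) gives drift $\Lambda Y+o(1)$. Also $P=o(1)$, and so $A=I+o(1)$. By (7) and (10),
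$$(Y'-Y)/\sqrt\theta-(U^\top y)(V^\top y)^\top$$
then tends to zero in every conditional moment.

The Gaussian vectors $U^\top y$ and $V^\top y$ have covariances $\Lambda+\eta I$ and $\eta I+o(1)$, and cross-covariance $o(1)$. The limit is therefore
$$dY=\Lambda Y\,ds+\big(\eta(\Lambda+\eta I)\big)^{1/2}d\mathcal B,$$
where $\mathcal B$ is a $d\times d$ matrix of independent Brownian motions. To apply the theorem, continue $Y$ after the stop by the Euler scheme for this equation. This changes the process only with vanishing probability.

The limit has the law $Y(s)=D_sG$, where $G$ has independent standard Gaussian entries and $D_s$ is diagonal with entries tending to infinity. For large $s$, the open event $\|Y(s)^{-1}\|_F<\delta$ has probability at least $1-\delta$. ∎

**Lemma B.5.** Fix $\delta\in(0,1)$ and put $\Phi=\delta n/h$. For large $n$, before the stop and whenever $\varphi\le\Phi$,
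$$\mathbb E_k\min(\varphi',2\Phi)\le\varphi-\frac{2h}{n}\big[\lambda_d(\varphi-d)-C_2\delta\varphi\big],$$
where $C_2$ does not depend on $\delta$.

*Proof.* Let $D=X'-X$. Since $\sqrt\Phi\,D=O(\sqrt{h/n})$, the event $\sqrt\Phi\|D\|\le1/10$ has conditional probability at least $1-n^{-10}$. On it, the Neumann series gives
$$\varphi'\le\varphi-2\langle X^{-1},X^{-1}DX^{-1}\rangle+C\varphi^2\|D\|^2.$$
After truncation at $2\Phi$, the complementary event changes the expected bound by $O(n^{-2})$. The last term has mean at most $C\delta\varphi h/n$.

Now substitute (11) in the inner product. Apart from the factor $h/n$, the main term contributes
$$\operatorname{tr}\big[((XX^\top)^{-1}-I)\Lambda\big]\ge\lambda_d(\varphi-d)-o(1),$$
because $\|X\|\le1+o(1)$. The terms $E_1X$ and $XE_2$ contribute $o(\varphi)$. The term $E_3$ contributes at most $C\varphi^{3/2}n^{-1/2}\le C\varphi/\sqrt h$ in absolute value. Since $\varphi\ge d-o(1)$, all these errors are absorbed by $C_2\delta\varphi$. ∎

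*Proof of Theorem 4.4.* Fix $\delta\in(0,1)$ with $C_2\delta\le\lambda_d/2$, and take $k_*$ from Lemma B.4. Let $\mathcal S_k$ be the event that $\varphi_{k_*}\le\delta\Phi$, no stop has occurred by time $k$, and $\varphi\le\Phi$ throughout $[k_*,k]$.

By Lemma B.5, the truncated process has drift at most $2\lambda_ddh/n$ until it is stopped or exceeds $\Phi$. Given $\varphi_{k_*}\le\delta\Phi$, optional stopping bounds the probability of exceeding $\Phi$ by
$$\frac{\delta\Phi+2\lambda_ddh}{\Phi}=\delta+o(1).$$
Hence $\mathbb P(\mathcal S_{k_3})\ge1-2\delta-o(1)$.

The same lemma gives
$$\mathbb E[\varphi_{k+1};\mathcal S_{k+1}]\le\Big(1-\frac{2h}{n}(\lambda_d-C_2\delta)\Big)\mathbb E[\varphi_k;\mathcal S_k]+\frac{2\lambda_ddh}{n}.$$
There are at least $n/2$ steps from $k_*$ to $k_3$, and $h=\omega\log n$. Thus
$$\mathbb E[\varphi_{k_3};\mathcal S_{k_3}]\le ne^{-\lambda_dh/2}+\frac{\lambda_dd}{\lambda_d-C_2\delta}\le d+C\delta+o(1).$$

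On $\mathcal S_{k_3}$ we have $\varphi_{k_3}\ge d-o(1)$. Combining the last display with the bound on $\mathbb P(\mathcal S_{k_3})$ gives
$$\mathbb E\big[|\varphi_{k_3}-d|;\mathcal S_{k_3}\big]\le C\delta+o(1).$$
Since $\delta$ is arbitrary, $\varphi_{k_3}\to d$ in probability.

Every singular value of $X_{k_3}$ is at most $1+o(1)$, so all of them tend to one. The same holds for $P_{k_3}$. Its singular values are the cosines of the principal angles, so the Grassmann distance tends to zero in probability. ∎
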